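# Sparse vector field consensus keeps only a band of the correct matches

Claude

*Autonomous unpublished manuscript*

**Abstract.** Sparse vector field consensus (SparseVFC) removes mismatches by fitting a motion field with $M$ random Gaussian bases while estimating the noise level. We ask which correct matches it discards, and answer exactly for images related by a homography. Suppose the correct matches are noise-free, and let $M$ and the number $N$ of matches tend to infinity at arbitrary rates. The maximum a posteriori estimate then keeps just the correct matches in an explicit band parallel to the line that the homography sends to infinity. The band does not depend on the kernel width, the regularization, the threshold or the mismatch rate. On a rectangular image it excludes a positive fraction of the correct matches for almost every homography. We also determine how noise widens the band and how many bases are needed for full recall. The proof rests on a sharp Remez-type inequality for planar convex domains.

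**Keywords:** Vector field learning; Sparse approximation; Mismatch removal; Homography; Remez inequality

## 1. Introduction

Given putative matches $(x_n,y_n)$, $n=1,\dots,N$, with positions $x_n$ and displacements $y_n$, vector field consensus (VFC) [2,3] learns a smooth field $f$ and keeps the matches that agree with it. Residuals are modelled by a Gaussian–uniform mixture whose variance is estimated together with $f$. Ma et al. [1] introduced SparseVFC, which restricts $f$ to $M$ random basis functions. They bounded the effect of this restriction on one regression step, and tested the method chiefly on image pairs related by homographies.

The output of the method, however, is a set of matches, and the approximation error affects this set in another way. The mixture treats approximation error as noise. A field that gives up part of the image can be more accurate on the rest, and the likelihood rewards the smaller variance. Which correct matches are given up, and does the loss disappear as $M$ and $N$ grow?

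For accurate matches it usually does not. Let $\ell(x)>0$ be the denominator of the homography. For a planar scene, $\ell$ is proportional to the ratio of the depths of a point in the two cameras. We prove that the accepted matches converge to the correct matches in the band $b_1\le \ell\le b_2$ that maximizes

$$
\text{area of the band}\ \times\ \log\frac{\sqrt{b_2}+\sqrt{b_1}}{\sqrt{b_2}-\sqrt{b_1}}. \tag{1}
$$

For example, if $\ell$ has its gradient along a diagonal of a square image and doubles from one corner to the other, about 10% of the exact matches are rejected. This happens even when the data contain no mismatches.

### 1.1. Related work

Guarantees for random kernel bases, from [1] to the optimal learning rates of Rudi et al. [4], concern a prescribed quadratic loss. Near-sharp approximation bounds for the Gaussian kernel on a fixed interval are given in [5], through the power series description of its Hilbert space [6], which we also use. In our problem the estimator chooses the domain of approximation.

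The Gaussian–uniform mixture is standard in robust geometric fitting [7,8], and the trade-off between the number of inliers and their accuracy is explicit in [9]. These methods fit a parametric family that contains the true geometry. Consistency theorems for mixtures with a noise component [10] or a vanishing variance floor [11] also concern a fixed parametric family. We know of no earlier result that identifies the limiting inlier set of VFC or SparseVFC.

Our tools come from extremal problems for polynomials. Brudnyi and Ganzburg [12] proved the multivariate Remez inequality. Rivlin and Shapiro [13] showed that Chebyshev polynomials of a linear form grow fastest outside a given convex body. We need to optimize over all measurable subsets of the image. Lemma 2 adapts Bojanov's interpolation proof [14] to logarithmic length, with a derivative remainder as in [15]. Lemma 3 is an explicit decomposition into needles in the spirit of [16,17]. Lemma 4 uses the counting argument of sample compression [18].

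Our contributions are (i) a sharp bound on the area where a polynomial can be small if it is large along a line; (ii) the limiting inlier set and variance of SparseVFC and VFC; and (iii) explicit recall formulas and the threshold for full recall.

Section 2 formulates the problem and proves the extremal inequality. Section 3 analyses the random bases. Section 4 proves the main theorem, Section 5 evaluates the limiting recall, and Section 6 concludes.

## 2. Formulation and an extremal problem

We first recall the estimator, then describe the bands and show that they are extremal.

### 2.1. Data and estimator

The first image is a compact convex set $\Omega\subset\mathbb R^2$ with nonempty interior. We write $|E|$ for area, normalized so that $|\Omega|=1$, and $\|\cdot\|_E$ for the supremum norm on $E$. Coordinates are regarded as already rescaled.

The images are related by an invertible homography $x\mapsto L(x)/\ell(x)$, where $L$ and $\ell$ are affine. We assume that $\ell$ is nonconstant and positive on $\Omega$, and call the line $\ell=0$ the *horizon*. By invertibility, $|L|$ is bounded away from zero there. The true motion field is $f^*(x)=L(x)/\ell(x)-x$.

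The matches are independent and identically distributed, with $x_n$ uniform on $\Omega$. Independently of $x_n$, a match is correct with probability $\gamma_0\in(0,1]$. In that case $y_n=f^*(x_n)+\sigma_0\zeta_n$, where $\zeta_n$ is standard normal and $\sigma_0\ge0$. Otherwise $y_n$ has any conditional density bounded by a fixed constant.

As in [1], the kernel is $e^{-\beta|x-x'|^2}I$, with Hilbert space $\mathcal H$. Let $\mathcal H_M$ consist of the fields $\sum_{m\le M}e^{-\beta|x-x_m|^2}c_m$ with $c_m\in\mathbb R^2$. Taking the first $M$ inputs is equivalent to taking a random subset, and $M=N$ gives VFC. The estimator maximizes

$$
\mathcal L(f,\sigma,\gamma)=\frac1N\sum_{n=1}^N\log\Big(\gamma\varphi_n+\frac{1-\gamma}{a}\Big)-\frac{\lambda}{2N}\|f\|_{\mathcal H}^2,
\qquad
\varphi_n=\frac{e^{-|y_n-f(x_n)|^2/2\sigma^2}}{2\pi\sigma^2}, \tag{2}
$$

over $f\in\mathcal H_M$, $\sigma\ge\sigma_{\min}$ and $\gamma\in[0,1]$. It returns

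$$
\mathcal I=\Big\{n:\ \frac{\gamma\varphi_n}{\gamma\varphi_n+(1-\gamma)/a}>\tau\Big\}.
$$

The parameters $\beta,\lambda,a>0$ and $\tau\in(0,1)$ are fixed. Some floor $\sigma_{\min}$ is necessary, since otherwise interpolating one match makes (2) unbounded. We allow any $\sigma_{\min}\ge1/N$. A maximizer then exists.

Positive constants $C,c$ may change from line to line. They depend on the fixed data above and on an auxiliary parameter $\eta$, but not on $M$ or $N$. "With high probability" means with probability tending to one.

Let $\Pi_j$ denote the polynomials of degree at most $j$. For $q=\sum q_\alpha x^\alpha\in\Pi_j$, $j\ge1$, and measurable $E\subset\Omega$, we use the Remez inequality [12] and the standard coefficient bounds:

$$
\|q\|_\Omega\le(8/|E|)^j\|q\|_E,\qquad
C^{-j}\|q\|_\Omega\le\max_\alpha|q_\alpha|\le C^j\|q\|_\Omega. \tag{3}
$$

### 2.2. Bands

Write $\ell(\Omega)=[t_-,t_+]$ and $\Lambda_0=\log(t_+/t_-)$. The *logarithmic length* of $F\subset(0,\infty)$ is $\int_Fdt/t$.

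The density $w$ of $\ell(x_n)$ is proportional to a chord length of $\Omega$, so it is concave on $[t_-,t_+]$. Hence $h(t)=tw(t)$ is strictly log-concave. For each $\Lambda\in(0,\Lambda_0]$ there is a unique level $v=v(\Lambda)\ge\min h$ such that the interval $[b_1,b_2]=\{h\ge v\}$ has logarithmic length $\Lambda$. Define

$$
B(\Lambda)=\{x\in\Omega:b_1\le\ell(x)\le b_2\},\qquad
A(\Lambda)=|B(\Lambda)|,\qquad
s(\Lambda)=\log\coth(\Lambda/4).
$$

Then $B(\Lambda)$ is the largest band with $b_2/b_1=e^\Lambda$, and (1) equals $As$. The function $v$ is continuous and decreasing, and

$$
A'=v,\qquad s'=-\tfrac12\sinh s,\qquad
\cosh s=\frac{b_2+b_1}{b_2-b_1},\qquad
\sinh s\,\sinh\frac\Lambda2=1. \tag{4}
$$

**Lemma 1.** *The product $As$ has a unique maximizer $\Lambda^*\in(0,\Lambda_0]$. It is strictly increasing before $\Lambda^*$ and strictly decreasing after it.*

The proof is a calculation, given in Appendix A.

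### 2.3. Bounds on sublevel sets

**Lemma 2.** *Let $k\ge1$, and let $g:[0,T]\to\mathbb R^2$ be smooth with $|g^{(k+1)}|\le(k+1)!\,R$. If $|g|\le\varepsilon$ on a compact set $F\subset[0,T]$ of logarithmic length at least $\Lambda>0$, then*

$$
|g(0)|\le\varepsilon\cosh\big(ks(\Lambda)\big)+RT^{k+1}.
$$

**Proof.** We may assume that $0\notin F$ and, after projecting onto the direction of $g(0)$, that $g$ is scalar. Let $r_0<\dots<r_k$ be the extremal points of the degree-$k$ Chebyshev polynomial of $[1,e^\Lambda]$. Choose $t_j\in F$ so that $F\cap(0,t_j]$ has logarithmic length $\log r_j$.

For $j>i$ we have $t_j/t_i\ge r_j/r_i$. Thus $|1-t_j/t_i|\ge|1-r_j/r_i|$ for all $i\ne j$. The absolute values at $0$ of the Lagrange polynomials for the nodes $t_j$ therefore have sum

$$
\sum_j\prod_{i\ne j}|1-t_j/t_i|^{-1}\le\sum_j\prod_{i\ne j}|1-r_j/r_i|^{-1}=\cosh(ks(\Lambda)).
$$

The equality follows by interpolating the Chebyshev polynomial, whose values at the $r_j$ are alternately $\pm1$. The interpolation remainder of $g$ at $0$ is at most $RT^{k+1}$. □

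The next lemma converts bounds along lines into a bound on area, without loss.

**Lemma 3.** *Fix $\Lambda<\Lambda_0$ and put $B=B(\Lambda)$, $v=v(\Lambda)$. There are lines $t\mapsto X(\theta,t)$, $0\le\theta\le1$, with $X$ affine in each variable and $\ell(X(\theta,t))=t$, and a function $\chi\ne1$ almost everywhere on $\Omega$, with the following property. If $E\subset\Omega$ is measurable and each set $\{t:X(\theta,t)\in E\}$ has logarithmic length at most $\Lambda+\delta$, then*

$$
|E|+\int_{E\triangle B}|1-\chi|\le A(\Lambda)+v\delta. \tag{5}
$$

**Proof.** Choose affine coordinates $(z,t)$ with $t=\ell(x)$ and normalized area element $dz\,dt$. Then $\Omega=\{z_-(t)\le z\le z_+(t)\}$, with $z_-$ convex, $z_+$ concave and $w=z_+-z_-$. Let $\tilde z_\pm$ be the affine functions that agree with $z_\pm$ at $b_1$ and $b_2$. Put

$$
\tilde w=\tilde z_+-\tilde z_-,\qquad \tilde h=t\tilde w,\qquad X(\theta,t)=(\tilde z_-(t)+\theta\tilde w(t),\,t).
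$$

By convexity, $[\tilde z_-,\tilde z_+]\subset[z_-,z_+]$ for $t\in[b_1,b_2]$, and the reverse inclusion holds elsewhere in $[t_-,t_+]$. So the lines cross the band inside $\Omega$, and they cover $\Omega\setminus B$. On the part of $\Omega$ that they cover, the area element is $\tilde h(t)\,d\theta\,dt/t$.

The function $\tilde h$ is positive and strictly log-concave on $(t_-,t_+)$. Moreover $\tilde h(b_i)=h(b_i)\ge v>0$, with equality whenever $b_i\in(t_-,t_+)$. Hence $\tilde h>v$ on $(b_1,b_2)$, and $\tilde h<v$ on $(t_-,t_+)\setminus[b_1,b_2]$.

Set $\chi=v/\tilde h(t)$ on the covered part of $\Omega$ and $\chi=0$ on the rest. Almost everywhere, $\chi<1$ on $B$ and $\chi>1$ off $B$. Also $\int_B\chi=v\Lambda$ and $\int_E\chi\le v(\Lambda+\delta)$. Therefore

$$
|B|-|E|+v\delta\ \ge\ \int_B(1-\chi)-\int_E(1-\chi)=\int_{E\triangle B}|1-\chi|.\qquad\square
$$

**Proposition 1.** *If $q\in\Pi_k$, $k\ge1$, satisfies $|q|\ge1$ on the horizon, then for $0<\Lambda<\Lambda_0$,*

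$$
\big|\{x\in\Omega:|q(x)|\le1/\cosh(ks(\Lambda))\}\big|\le A(\Lambda).
$$

*Equality holds for $q=T_k\circ\ell$, where $T_k$ is the Chebyshev polynomial of $[b_1,b_2]$ normalized by $T_k(0)=1$.*

**Proof.** By Lemma 2 with $R=0$, the set meets each line of Lemma 3 in logarithmic length at most $\Lambda$. Apply (5) with $\delta=0$. For $T_k\circ\ell$ the set is $B(\Lambda)$. □

## 3. Approximation with random bases

We now show that, at exponential accuracy, the fields available to the estimator behave like polynomials of degree

$$
d=\min\Big\{\sqrt{2M},\ \frac{\log N}{\log\log N}\Big\}. \tag{6}
$$

The first term reflects the number of bases and the second the regularizer. From now on $M,N\to\infty$ with $M\le N$, so $d\to\infty$. We fix $\eta\in(0,1/4)$ and put $K=\lceil d^2/2\rceil\le M$.

### 3.1. Interpolation at the centres

**Lemma 4.** *With high probability:*

(a) *$\|q\|_\Omega\le C^d\max_{m\le K}|q(x_m)|$ for all $q$ of degree at most $(1-\eta)d$.*

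(b) *For every $m\le K$, some polynomial of degree at most $(1+\eta)d$, bounded by $C^d$ on $\Omega$, equals $1$ at $x_m$ and vanishes at the other points $x_1,\dots,x_K$.*

**Proof.** Let $\delta=(\eta/12)^2$ and $D_j=\dim\Pi_j$. Almost surely, any $D_j$ of the points are unisolvent for $\Pi_j$.

Consider triples $i\in I_0\subset I\subset\{1,\dots,K\}$ with $\#I=b$ and $\#I_0=D_j\le(1-\delta)b$, $j\ge1$. Let $\phi_i\in\Pi_j$ be the Lagrange polynomial of $x_i$ for the nodes in $I_0$, and put $\epsilon_b=(b/4eK)^{2/\delta}$. We claim that with high probability every triple satisfies

$$
\max_{m\in I}|\phi_i(x_m)|\le1\quad\Longrightarrow\quad\|\phi_i\|_\Omega\le(8/\epsilon_b)^j. \tag{7}
$$

Condition on the nodes in $I_0$. If the conclusion fails, (3) shows that $\{|\phi_i|\le1\}$ has area at most $\epsilon_b$. The premise then has probability at most $\epsilon_b^{\delta b}=(b/4eK)^{2b}$. There are at most $\binom Kb2^bb\le(4eK/b)^b$ triples with $\#I=b$. Since $\sum_{b=1}^K(b/4eK)^b\to0$, the claim follows.

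For (a), let $I$ contain all indices, take $j=\lfloor(1-\eta)d\rfloor$, and let $I_0$ maximize the absolute Vandermonde determinant. By Cramer's rule, every $\phi_i$ satisfies the premise of (7). Lagrange interpolation gives (a).

For (b), fix $m$ and start with $I$ containing all indices. While $b=\#I\ge4$, take the largest $j$ with $D_j\le(1-\delta)b$. Choose $I_0$ to maximize the absolute determinant among the $D_j$-subsets of $I$ that contain $m$. Then (7) applies to every $i\in I_0\setminus\{m\}$, so $\phi_m=1-\sum_{i\ne m}\phi_i$ satisfies

$$
\deg\phi_m\le\sqrt{2b},\qquad\|\phi_m\|_\Omega\le(CK/b)^{C\sqrt b}.
$$

Record $\phi_m$, delete $I_0\setminus\{m\}$ from $I$, and repeat.

For large $K$, the first step leaves at most $2\delta K$ indices. Every step removes $D_j-1\ge D_{j+1}/3\ge b/4$ indices. Summing over these geometrically decreasing sizes, the product of the recorded polynomials has degree at most $\sqrt{2K}(1+11\sqrt\delta)$ and is bounded by $C^d$.

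At most two points other than $x_m$ remain. With high probability all pairwise distances exceed $K^{-2}$, so two affine factors bounded by $CK^2$ remove them. □

### 3.2. The effective degree

For $f\in\mathcal H_M$, write

$$
\hat f(x)=e^{\beta|x|^2}f(x)=\sum_m\omega_me^{2\beta x\cdot x_m}=\sum_\alpha\hat f_\alpha x^\alpha,
\qquad \omega_m=e^{-\beta|x_m|^2}c_m.
$$

Expanding the kernel gives

$$
\hat f_\alpha=\frac{(2\beta)^{|\alpha|}}{\alpha!}\sum_m\omega_mx_m^\alpha,\qquad
\|f\|_{\mathcal H}^2=\sum_\alpha\frac{\alpha!}{(2\beta)^{|\alpha|}}|\hat f_\alpha|^2. \tag{8}
$$

We write $j=|\alpha|$ and use $2^{-j}j!\le\alpha!\le j!$. Call $f\in\mathcal H_M$ *admissible* if $\|f\|_{\mathcal H}^2\le N\log^2N$.

**Lemma 5.** *With high probability:*

(a) *For every polynomial field $q$ of degree at most $(1-2\eta)d$, some $f\in\mathcal H_M$ satisfies $\|\hat f-q\|_\Omega\le d^{-cd}\|q\|_\Omega$ and $\|f\|_{\mathcal H}^2\le N^{1-\eta}\|q\|_\Omega^2$.*

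(b) *Every admissible $f$ satisfies $|\hat f_\alpha|\le d^{-cj}(1+\|\hat f\|_\Omega)$ for $j\ge(1+2\eta)d$.*

**Proof.** (a) Assume $\|q\|_\Omega=1$, and put $k=\lfloor(1-2\eta)d\rfloor$, $k'=\lfloor(1-\eta)d\rfloor$. By (3), each component of the functional $x^\alpha\mapsto\alpha!\,q_\alpha/(2\beta)^j$ on $(\Pi_{k'},\|\cdot\|_\Omega)$ has norm at most $C^dk!$. By Lemma 4(a) and duality, it is represented by weights $\omega_m$ at the first $K$ centres with $\sum|\omega_m|\le C^dk!$.

For the resulting field, $\hat f_\alpha=q_\alpha$ when $j\le k'$, and $|\hat f_\alpha|\le C^jk!/j!$ when $j>k'$. Hence

$$
\|\hat f-q\|_\Omega\le C^dk!/k'!\le d^{-cd},\qquad \|f\|_{\mathcal H}^2\le C^dk!\le N^{1-\eta}.
$$

The last step uses $d\log d\le\log N$ and $C^d=N^{o(1)}$.

(b) Suppose first that $d=\log N/\log\log N$. Then $\|f\|_{\mathcal H}^2\le d^{(1+\eta)d}$ for large $N$. By (8), $|\hat f_\alpha|^2\le C^jd^{(1+\eta)d-j}$ for $j\ge d$, which suffices.

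Otherwise $K=M$. Put $k=\lfloor(1+\eta)d\rfloor$ and $S=\max_{j\le k}|\hat f_\alpha|$. Applying $q\mapsto\sum_m\omega_mq(x_m)$ to the polynomials of Lemma 4(b) gives $\sum|\omega_m|\le C^dk!\,S$. Thus

$$
|\hat f_\alpha|\le C^jS\,k!/j!\le d^{-cj}S\qquad\text{for }j\ge(1+2\eta)d.
$$

Apply (3) to the part of $\hat f$ of degree below $(1+2\eta)d$. This gives $S\le C^d(\|\hat f\|_\Omega+d^{-cd}S)$, and so $S\le C^d\|\hat f\|_\Omega$. The factor $C^d$ is absorbed by decreasing $c$. □

### 3.3. Where a field can be accurate

Let $E(f,\varepsilon)=\{x\in\Omega:|f(x)-f^*(x)|\le\varepsilon\}$.

**Lemma 6.** *Put $k=\lceil(1+2\eta)d\rceil$. On the event of Lemma 5, the following hold for large $N$, all admissible $f$ and all $\varepsilon\le1$, with $E=E(f,\varepsilon)$.*

(a) *$|E|\le C\varepsilon^{1/k}$.*

(b) *Fix in advance $\rho>0$ and a family of lines from Lemma 3. If $|E|\ge\rho$ and one of these lines meets $E$ in logarithmic length at least $\Lambda'>0$, then $\varepsilon\ge c\,e^{-ks(\Lambda')}$.*

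**Proof.** Consider the entire field

$$
G=\ell\hat f+e^{\beta|x|^2}(\ell x-L).
$$

On $\Omega$ it equals $e^{\beta|x|^2}\ell\,(f-f^*)$, so $|G|\le C\varepsilon$ on $E$. On the horizon, $|G|\ge|L|\ge c$.

Fix a closed disc $Q$ that contains $\Omega$ and meets the horizon, and put $G^*=\|G\|_Q$. Then $G^*\ge c$ and $1+\|\hat f\|_\Omega\le CG^*$. The second term of $G$ has Taylor coefficients of size at most $C^jj^{-j/2}$. With Lemma 5(b), this gives $|G_\alpha|\le d^{-cj}G^*$ for $j>k$. Along any bounded family of parametrized segments, the remainder in Lemma 2 is consequently at most $d^{-cd}G^*$ for large $N$.

Take a point of $Q$ where $|G|=G^*$. By integration in polar coordinates, some ray from it meets $E$ in length at least $c|E|$, and hence in logarithmic length at least $c|E|$. Since $e^{s(\Lambda)}\le1+4/\Lambda$, Lemma 2 gives, after absorbing the remainder,

$$
c\le G^*\le\varepsilon\,(C/|E|)^k.
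$$

This proves (a). If $|E|\ge\rho$, it also gives $G^*\le(C/\rho)^k$, so the remainder tends to zero. Applying Lemma 2 to $t\mapsto G(X(\theta,t))$, which starts on the horizon, proves (b). □

## 4. The limiting inlier set

We measure the noise and the variance floor on the scale of $d$, assuming that

$$
\frac1d\log\frac1{\max\{\sigma_0,\sigma_{\min}\}}\longrightarrow\nu\in(0,\infty]. \tag{9}
$$

With $\sigma_{\min}=1/N$, we have $\nu=\infty$ for exact matches, and also whenever $\sigma_0$ decays like a power of $N$. By Lemma 1, the function $A\min\{s,\nu\}$ has the unique maximizer

$$
\Lambda_\nu=\min\big\{\Lambda_0,\ \max\{\Lambda^*,\,2\log\coth(\nu/2)\}\big\}. \tag{10}
$$

In particular, $\Lambda_\infty=\Lambda^*$.

**Theorem 1.** *Let $M,N\to\infty$ with $M\le N$, and assume (9). Let $\mathcal I^*$ be the set of correct matches with $x_n\in B(\Lambda_\nu)$. For any choice of maximizer of (2), in probability,*

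$$
\frac{\#(\mathcal I\triangle\mathcal I^*)}{N}\to0,\qquad
\frac1d\log\frac1\sigma\to\min\{s(\Lambda_\nu),\nu\}.
$$

*In particular, the precision tends to $1$ and the recall tends to $A(\Lambda_\nu)$.*

**Proof.** Put $B=B(\Lambda_\nu)$ and $\Psi=|B|\min\{s(\Lambda_\nu),\nu\}$. By a diagonal choice, there are events of probability tending to one on which the conclusions of Lemma 5 hold eventually for each $\eta=1/5,1/6,\dots$, together with the laws of large numbers used below. We argue along an arbitrary sequence of samples in these events.

*Step 1: a candidate.* Let $s=s(\Lambda_\nu)$ and $k=\lfloor(1-3\eta)d\rfloor$. Take the Chebyshev polynomial $T_k$ of the interval $\ell(B)$, with $T_k(0)=1$. Let $P$ be the Taylor polynomial of $e^{\beta|x|^2}$ of degree $\lfloor\eta d\rfloor$. Then

$$
q=P\cdot\Big(L\,\frac{1-T_k(\ell)}{\ell}-x\Big)
$$

is a polynomial field of degree at most $(1-2\eta)d$, and $\|q\|_\Omega\le C^d$. We have $|T_k(\ell)|\le2e^{-ks}$ on $B$, and the error of $P$ is at most $d^{-cd}$. Lemma 5(a) thus provides $f\in\mathcal H_M$ with $\|f-f^*\|_B\le Ce^{-ks}$ and $\|f\|_{\mathcal H}^2=o(N)$.

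Take $\gamma=1/2$ and $\sigma=\max\{e^{-ks},d\sigma_0,\sigma_{\min}\}$. A fraction $\gamma_0|B|+o(1)$ of the matches are correct, lie in $B$ and have $|\zeta_n|\le d$. Each contributes at least $2\log(1/\sigma)-C$ to the sum in (2). Every other match contributes at least $-\log(2a)$. Letting $\eta\to0$ gives

$$
\max\mathcal L\ge(2\gamma_0\Psi-o(1))\,d. \tag{11}
$$

*Step 2: counting small residuals.* Now let $(f,\sigma,\gamma)$ be a maximizer, and put $u=\log(1/\sigma)\le\log N$. Since

$$
\mathcal L\le2\max\{u,0\}+C-\lambda\|f\|_{\mathcal H}^2/2N,
$$

(11) shows that $u\ge cd$ and that $f$ is admissible. Define

$$
\mathcal J=\{n:|y_n-f(x_n)|\le u\sigma\},\qquad E=E(f,u^3\sigma).
$$

For $n\notin\mathcal J$ we have $\varphi_n\le e^{2u-u^2/2}=o(1)$. For $n\notin\mathcal I$ the mixture density is at most $1/((1-\tau)a)$. Hence $\mathcal L\le2u\,\#(\mathcal I\cap\mathcal J)/N+C$, and

$$
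\frac ud\cdot\frac{\#(\mathcal I\cap\mathcal J)}N\ge\gamma_0\Psi-o(1). \tag{12}
$$

By (8), the Taylor coefficients of $f=e^{-\beta|x|^2}\hat f$ are at most $C^j\|f\|_{\mathcal H}/\sqrt{j!}$. So a polynomial field $\tilde f$ of degree at most $\log N$ approximates $f$ within $1/N\le u\sigma$ on $\Omega$. The set $\{(x,y):|y-\tilde f(x)|\le2u\sigma\}$ contains the matches in $\mathcal J$, and on it $|y-f(x)|\le3u\sigma$.

All such sets have the form $\{g\ge0\}$, with $g$ in a linear space of dimension $V=O(\log^2N)$. The Vapnik–Chervonenkis inequality [19, Chapters 12–13] bounds the probability that any of their empirical frequencies deviates by more than $t$ by $8(N+1)^Ve^{-Nt^2/32}$. The same holds after intersection with a fixed event. We take $t=N^{-1/3}=o(u^{-2})$.

A mismatch lies within $3u\sigma$ of $f(x)$ with probability at most $C(u\sigma)^2$. For $x\notin E$, that disc is seen from $f^*(x)$ under an angle of at most $C/u^2$. By rotational symmetry, a correct match at $x$ falls in it with probability at most $C/u^2$. Consequently,

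$$
\frac{\#\mathcal J}N\le\gamma_0|E|+\frac C{u^2},\qquad
\frac{\#(\mathcal J\setminus\mathcal I^*)}N\le\gamma_0|E\setminus B|+\frac C{u^2}. \tag{13}
$$

*Step 3: identifying $E$.* By (12) and (13), $(u/d)|E|\ge\Psi-o(1)$. Lemma 6(a) gives $|E|\le Ce^{-cu/d}$, so $u/d$ is bounded. Pass to any subsequence on which $u/d\to\bar s\in(0,\infty)$. Then

$$
\liminf|E|\ge\Psi/\bar s. \tag{14}
$$

We have $\bar s\le\nu$. Otherwise (9) and $\sigma\ge\sigma_{\min}$ would force $\sigma_0\ge e^{cd}\sigma$. A correct match would fall in any disc of radius $3u\sigma$ with probability at most $C(u\sigma/\sigma_0)^2\to0$. Then $\#\mathcal J=o(N)$, contradicting (12).

Define $\Lambda>0$ by $s(\Lambda)=\bar s$. If $\Lambda\ge\Lambda_0$, then

$$
\bar s\le\min\{s(\Lambda_0),\nu\}\le\Psi\le\bar s\,\liminf|E|\le\bar s.
$$

Equality holds throughout, so $\Lambda_\nu=\Lambda_0$ and $|E|\to1$.

If $\Lambda<\Lambda_0$, use the lines of Lemma 3 for this $\Lambda$. Suppose that, infinitely often, one of them meets $E$ in logarithmic length at least $\Lambda+\delta$ for a fixed $\delta>0$. Lemma 6(b) then gives $\bar s\le(1+2\eta)s(\Lambda+\delta)$, which is false for small $\eta$. Thus (5) holds with $\delta=o(1)$. Together with (14), it yields

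$$
\Psi\le\bar sA(\Lambda)=A(\Lambda)\min\{s(\Lambda),\nu\}.
$$

Uniqueness of the maximizer forces $\Lambda=\Lambda_\nu$. Now (5) and (14) give $\int_{E\triangle B}|1-\chi|\to0$, where $\chi$ is fixed and differs from $1$ almost everywhere.

In both cases $\bar s=\Psi/|B|$ and $|E\triangle B|\to0$. As the subsequence was arbitrary, these conclusions hold along the whole sequence.

*Step 4: the returned set.* By (12), $\#(\mathcal I\cap\mathcal J)\ge(\gamma_0|B|-o(1))N$. By (13), $\#(\mathcal J\setminus\mathcal I^*)=o(N)$. Since $\#\mathcal I^*=(\gamma_0|B|+o(1))N$, the sets $\mathcal I\cap\mathcal J$ and $\mathcal I^*$ differ in $o(N)$ elements.

Finally, a match in $\mathcal I\setminus\mathcal J$ has mixture density at most $\varphi_n/\tau=o(1)$. Resetting $\gamma$ to $1/2$ raises each such density to at least $1/(2a)$, and lowers no density by more than a factor of two. Maximality therefore forces $\#(\mathcal I\setminus\mathcal J)=o(N)$. □

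The theorem gives $\sigma=N^{-o(1)}$. The floor $1/N$ is therefore inactive, and with that floor the estimate is a local maximizer of the unconstrained posterior of [1].

## 5. Results on recall

We now evaluate the limit. Let $\kappa=t_+/t_-$, which measures the strength of the perspective.

### 5.1. Accurate matches

**Corollary 1.** *Let $\nu=\infty$.*

(a) *If $\ell$ attains its minimum or its maximum on $\Omega$ at a single point, the limiting recall is less than $1$. On a rectangle, this holds whenever the horizon is not parallel to a side.*

(b) *On a rectangle with the horizon parallel to a side, the limiting recall is*

$$
\min\Big\{1,\ \frac{1-s_*^{-2}}{1-\kappa^{-1}}\Big\},
$$

*where $s_*=1.543\ldots$ solves $s\tanh(s/2)=1$. It equals $1$ exactly when $\kappa\le s_*^2=2.38\ldots$*

(c) *On $[0,1]^2$, let $\ell=1+\delta(\rho x^{(1)}+(1-\rho)x^{(2)})$ with fixed $\rho\in(0,1)$. As $\delta\downarrow0$, the limiting fraction of correct matches lost is asymptotic to $\rho(1-\rho)/\log^2(1/\delta)$.*

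**Proof.** By (4), the derivative of $As$ has the sign of

$$
\frac vA-\frac{\sinh s}{2s}. \tag{15}
$$

In (a), $v(\Lambda_0)=\min h=0$. So (15) is negative near $\Lambda_0$, and $\Lambda^*<\Lambda_0$.

In (b), $w$ is constant, $b_2=t_+$ and $v/A=1/(e^\Lambda-1)=\sinh^2(s/2)$. Thus (15) has the sign of $s\tanh(s/2)-1$. It vanishes at $e^\Lambda=\coth^2(s_*/2)=s_*^2$, which gives the formula.

In (c), put $s_0=s(\Lambda_0)\sim\log(1/\delta)$. Uniformly in $\Lambda$, we have $A\le C\Lambda/\Lambda_0$ and $s=s_0+\log(\Lambda_0/\Lambda)+o(1)$. Hence $As\le As_0+C$. At the optimum $As\ge s_0$, so $A\to1$, $\Lambda\sim\delta$ and $s\sim s_0$. By (a) the optimum is interior, so (15) vanishes and $\delta v\sim1/s$.

A corner triangle on which $\ell$ varies by $r\delta$ has area $r^2/(2\rho(1-\rho))$, and $w=r/(\delta\rho(1-\rho))$ at its base. Both discarded corners therefore have $r\sim\rho(1-\rho)/s$. Adding their areas proves (c). □

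Part (c) shows that the loss vanishes very slowly as the perspective weakens. Table 1 lists some values. Its last row comes from solving (15) numerically.

**Table 1.** Limiting recall for exact matches on a square image.

| Horizon | $\kappa=1.1$ | $\kappa=2$ | $\kappa=4$ | $\kappa=10$ |
|---|---|---|---|---|
| Parallel to a side | 1 | 1 | 0.77 | 0.64 |
| Parallel to a diagonal | 0.98 | 0.90 | 0.81 | 0.75 |

### 5.2. Number of bases needed for full recall

**Corollary 2.** *Assume (9) and $\Lambda^*<\Lambda_0$. The recall tends to $1$ if and only if*

$$
\nu\le s_0=\log\frac{\sqrt\kappa+1}{\sqrt\kappa-1}.
$$

**Proof.** By (10), $\Lambda_\nu=\Lambda_0$ exactly when $2\log\coth(\nu/2)\ge\Lambda_0$, that is, when $\nu\le s(\Lambda_0)=s_0$. □

With the floor $1/N$, full recall at a small noise level $\sigma_0$ is thus equivalent to the two conditions

$$
M\ge\frac{1-o(1)}2\Big(\frac{\log(1/\sigma_0)}{s_0}\Big)^2,\qquad
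\frac{\log N}{\log\log N}\ge(1-o(1))\frac{\log(1/\sigma_0)}{s_0}.
$$

The second fails whenever $N$ is polynomial in $1/\sigma_0$, however many bases are used.

Theorem 1 also supplies a remedy. If $\kappa\le\bar\kappa$ is known, the floor

$$
\sigma_{\min}=\Big(\frac{\sqrt{\bar\kappa}-1}{\sqrt{\bar\kappa}+1}\Big)^d
$$

makes both precision and recall tend to $1$ for every noise level $\sigma_0\le\sigma_{\min}$.

## 6. Conclusion

We have determined the limiting inlier set of SparseVFC and VFC under a homography. The likelihood trades image area against the exponential rate at which the field can be approximated, and the best trade is a band parallel to the horizon. For exact matches, more bases or more data reduce the estimated variance but leave the limiting band unchanged. A suitable variance floor removes the loss.

The results are asymptotic, and $d$ grows slowly, so they give no error bound at the value $M=15$ used in [1]. They describe the global maximizer of the posterior, whereas EM may stop at another stationary point. Whether EM from its standard initialization reaches the same band remains open.

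## Appendix A. Proof of Lemma 1

On $(0,\Lambda_0)$, the derivative of $As$ has the sign of the continuous function

$$
R=\log v-\log A-\log\frac{\sinh s}{2s}.
$$

We show that $R$ passes strictly from positive to negative at each zero. It then has at most one zero, and the lemma follows because $As\to0$ as $\Lambda\to0$.

At a zero, (4) shows that the derivative of $R-\log v$ is $\frac12\cosh s-\frac{\sinh s}s$. This is negative for $s\le1.9$, and $\log v$ is decreasing, so that case is settled.

Suppose $s>1.9$. At the zero, $A=2vs\sinh(\Lambda/2)\ge vs\Lambda$, so $\max h\ge sv$. Since $h$ is log-concave, $b_2$ and $-b_1$ are concave nonincreasing functions of $\log v$. Their sum remains nonnegative up to $\log\max h$. Its one-sided derivatives therefore have absolute value at most $(b_2-b_1)/\log s$. It follows that the one-sided derivatives of $\Lambda=\log(b_2/b_1)$ satisfy

$$
\Big|\frac{d\Lambda}{d\log v}\Big|\le\frac{b_2-b_1}{b_1\log s}=\frac2{(\cosh s-1)\log s}.
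$$

So $\log v$ decreases at rate at least $\frac12(\cosh s-1)\log s$ on both sides of the zero. It remains to check that

$$
\Big(1-\frac1{\cosh s}\Big)\log s>1-\frac{2\tanh s}s.
$$

For $s\ge e$, this follows from $\log s\ge1$ and $2\sinh s>s$. For $1.9<s<e$, the left side exceeds $0.45$ and the right side is below $0.30$. □

## References

[1] J. Ma, J. Zhao, J. Tian, X. Bai, Z. Tu, Regularized vector field learning with sparse approximation for mismatch removal, Pattern Recognition 46 (2013) 3519–3532.

[2] J. Zhao, J. Ma, J. Tian, J. Ma, D. Zhang, A robust method for vector field learning with application to mismatch removing, in: Proceedings of CVPR, 2011, pp. 2977–2984.

[3] J. Ma, J. Zhao, J. Tian, A.L. Yuille, Z. Tu, Robust point matching via vector field consensus, IEEE Transactions on Image Processing 23 (2014) 1706–1721.

[4] A. Rudi, R. Camoriano, L. Rosasco, Less is more: Nyström computational regularization, in: Advances in Neural Information Processing Systems, 2015.

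[5] T. Karvonen, Y. Suzuki, Approximation in Hilbert spaces of the Gaussian and related analytic kernels, arXiv:2209.12473.

[6] I. Steinwart, D. Hush, C. Scovel, An explicit description of the reproducing kernel Hilbert spaces of Gaussian RBF kernels, IEEE Transactions on Information Theory 52 (2006) 4635–4643.

[7] P.H.S. Torr, A. Zisserman, MLESAC: a new robust estimator with application to estimating image geometry, Computer Vision and Image Understanding 78 (2000) 138–156.

[8] J. Pritts, F. Seegräber, K. Köser, RANSAC scoring done right, arXiv:2606.27385.

[9] L. Moisan, B. Stival, A probabilistic criterion to detect rigid point matches between two images and estimate the fundamental matrix, International Journal of Computer Vision 57 (2004) 201–218.

[10] P. Coretto, C. Hennig, Consistency, breakdown robustness, and algorithms for robust improper maximum likelihood clustering, Journal of Machine Learning Research 18 (2017).

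[11] K. Tanaka, A. Takemura, Strong consistency of the maximum likelihood estimator for finite mixtures of location-scale distributions when the scale parameters are exponentially small, Bernoulli 12 (2006) 1003–1017.

[12] Yu.A. Brudnyi, M.I. Ganzburg, On an extremal problem for polynomials in $n$ variables, Mathematics of the USSR-Izvestiya 7 (1973) 345–356.

[13] T.J. Rivlin, H.S. Shapiro, A unified approach to certain problems of approximation and minimization, Journal of SIAM 9 (1961) 670–699.

[14] B. Bojanov, Elementary proof of the Remez inequality, American Mathematical Monthly 100 (1993) 483–485.

[15] Y. Yomdin, Remez-type inequality for smooth functions, in: Constructive Nonsmooth Analysis and Related Topics, Springer, 2014.

[16] L. Lovász, M. Simonovits, Random walks in a convex body and an improved volume algorithm, Random Structures and Algorithms 4 (1993) 359–412.

[17] F. Nazarov, M. Sodin, A. Volberg, The geometric Kannan–Lovász–Simonovits lemma, dimension-free estimates for the distribution of the values of polynomials, and the distribution of the zeros of random analytic functions, St. Petersburg Mathematical Journal 14 (2003) 351–366.

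[18] S. Floyd, M. Warmuth, Sample compression, learnability, and the Vapnik–Chervonenkis dimension, Machine Learning 21 (1995) 269–304.

[19] L. Devroye, L. Györfi, G. Lugosi, A Probabilistic Theory of Pattern Recognition, Springer, 1996.
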